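# Two Density Thresholds for Queries to $[+,<]$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gasarch and Hird showed that a query in the language $[+,<]$ becomes $\omega$-regular when the unknown set is confined to the powers of 2. Hence one can decide whether uncountably many sets of powers of 2 satisfy a given query. If the unknown set ranges over all subsets of $\mathsf N$ then the problem is $\Sigma^1_1$-complete. We ask what happens in between, when it ranges over the subsets of a set $E$. There are two thresholds. If the number of elements of $E$ up to $x$ is not $O(\log x)$ then the problem is undecidable (in notation: $[+,<]$ is not $E$-$CD$). If this number is $\Omega(\sqrt x)$ then the problem is $\Sigma^1_1$-hard. Nothing else is assumed about $E$, and both thresholds are sharp. The same results hold for satisfiability.

## 1 Introduction

A query inference machine [12] tries to learn a computable set by asking questions about it. Queries to $[+,<]$ do not suffice to learn all computable sets [11]. Gasarch and Hird [10] gave a short proof of this by restricting the unknown set to subsets of $E=\mathrm{POW}_2$, where queries can be translated into $[S,<]^2$. They call a language *$E$-cardinality decidable* ($E$-$CD$) if one can tell which queries are true of uncountably many subsets of $E$. Their translation shows that $[+,<]$ is $\mathrm{POW}_2$-$CD$, and they note that it is not $\mathsf N$-$CD$. This suggests two questions.

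1. How dense can $E$ be if $[+,<]$ is $E$-$CD$?
2. How dense must $E$ be to force queries about its subsets to be as hard as queries about arbitrary sets?

The case $E=\mathsf N$ is classical. Satisfiability is undecidable by Downey [7] and $\Sigma^1_1$-complete by Halpern [14]; see [15] for restricted quantifier prefixes. These proofs choose where to put the elements of the unknown set, which we cannot do. At the other extreme, Semenov [21] proved decidability for many expansions of $[+,<]$ by a set of at least exponential growth. Karimov, Nieuwveld, and Ouaknine [16] have a framework for proving undecidability of expansions by one fixed predicate, which Nieuwveld [19] applied to the primes. For a fixed predicate density alone cannot force undecidability, as the even numbers show.

Our main point is that **density alone suffices** once the predicate ranges over subsets. Let $\#E(x)=|E\cap[0,x]|$. Let $SAT(E)$ be the set of queries true of some subset of $E$, and $UNC(E)$ the set of those true of uncountably many. Let $K$ be the halting problem. The following hold for both $SAT(E)$ and $UNC(E)$.

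1. The threshold $\log x$.

   (a) If $\#E(x)\ne O(\log x)$ then $K$ reduces to the problem (Theorem 3.5).

   (b) For every $m$ there is a computable $E$ with $\#E(x)\ge m\log x-O(1)$ for which it is decidable (Theorem 3.6).

2. The threshold $\sqrt x$.

   (a) If $c>0$ and $\#E(x)\ge c\sqrt x$ for all large $x$ then the problem is $\Sigma^1_1$-hard (Theorem 4.6).

   (b) For every computable, nondecreasing, unbounded $h\ge1$ there is a computable $E$, with $\#E(x)\ge\sqrt x/h(x)$ for all large $x$, for which it has the Turing degree of $K$ (Theorem 5.3).

3. A consequence for inference. If $E$ is computable and $\#E(x)\neq O(\log x)$ then almost all computable subsets of $E$, in the sense of effective category, can be learned with queries to $[+,<]$. This fails for $\mathrm{POW}_2$ (Corollary 6.5).

Thus the powers of 2 have the largest order of density at which cardinality decidability is possible. Sections 3 and 4 can be read independently.

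Several ideas come from earlier work. Arbitrary permutations are a source of undecidability in [16, 19]. Cong [5] showed that a large enough constant times $(\log x)^{k-1}$ integers in $[0,x]$ include $k+1$ whose gaps are in any prescribed order, and that this exponent cannot be lowered in general. That would give 1(a) for sets whose density exceeds every power of $\log x$. We prescribe less, and obtain exponent 1 from the Marcus–Tardos theorem [17]. Matching the increments and decrements of a counter by equal values is a technique from the study of data words [3]. Lemma 5.2 is a form of natural–active collapse [2], proved by a least witness argument as in Cooper [6].

## 2 Definitions

### 2.1 Queries and Scales

**Definition 2.1** A *query* is a first order formula $\psi(X)$ built from $+$, $<$, constants, and atoms $t\in X$, whose only free variable is the set variable $X$. For infinite $E\subseteq\mathsf N$ let
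$$SAT(E)=\{\psi:(\exists A\subseteq E)[\psi(A)]\},$$
$$UNC(E)=\{\psi:\{A\subseteq E:\psi(A)\}\text{ is uncountable}\}.$$
The language $[+,<]$ is *$E$-$CD$* if $UNC(E)$ is decidable.

A query has no symbol for $E$.

**Convention 2.2** $E=\{e_0<e_1<\cdots\}$ is always infinite. It need not be computable unless we say so. Logarithms are base 2. Hardness refers to many-one reductions.

**Definition 2.3** The *scale* of a positive integer $d$ is $\lfloor\log d\rfloor$.

Two numbers of the same scale have ratio strictly between $1/2$ and $2$. If their scales differ by at least 2 then the larger is more than twice the smaller.

### 2.2 Results from the Literature

**Proposition 2.4**

1. A formula over $[S,<]^2$, the monadic second order language of successor and order, can be effectively turned into an equivalent Büchi automaton [4] or deterministic Muller automaton [18].
2. It is decidable whether a Büchi automaton accepts some word [4], and whether it accepts uncountably many [12, Lemma 21].
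3. Write $2^A$ for $\{2^i:i\in A\}$. From a first order formula $\phi(X_1,\dots,X_m)$ over $[+,<]$ one can compute a formula $\phi'$ over $[S,<]^2$ such that $\phi(2^{A_1},\dots,2^{A_m})$ iff $\phi'(A_1,\dots,A_m)$. (This is [10, Lemma 6.1]. It is stated there for $m=1$; the translation is the same for any $m$.)

**Proposition 2.5 ([17])** For every permutation $\pi$ of $\{1,\dots,k\}$ there is a constant $c_\pi$ with the following property. An $n\times n$ zero-one matrix with more than $c_\pi n$ ones has rows $r_1<\dots<r_k$ and columns $s_1<\dots<s_k$ with a one at every $(r_i,s_{\pi(i)})$.

**Definition 2.6** A *counter machine* has finitely many states, a start state $q_0$, and finitely many transitions $(q,op,q')$, where $op$ is $inc_r$, $dec_r$, or $zero_r$ and $r\in\{1,2\}$. A *run* is an infinite path of transitions from $q_0$ such that the two counters, which start at 0, never become negative, and counter $r$ is 0 at every $zero_r$. A run is *recurring* if it visits $q_0$ infinitely often.

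**Proposition 2.7 ([1])** The set of counter machines that have a recurring run is $\Sigma^1_1$-hard.

**Definition 2.8** The *sum* of relational structures $F_0,F_1,\dots$ is their disjoint union with one new relation, "$y$ lies in an earlier summand than $z$." Summands may be empty.

**Proposition 2.9 ([9, 22])** From a first order sentence $\sigma$ about sums one can compute first order sentences $\alpha_1,\dots,\alpha_r$ and a formula $\beta$ over $[S,<]^2$ such that the sum of the $F_j$ satisfies $\sigma$ iff $\beta(Z_1,\dots,Z_r)$, where $Z_i=\{j:F_j\models\alpha_i\}$.

## 3 $\#E(x)\ne O(\log x)\Rightarrow[+,<]$ is not $E$-$CD$

We find every permutation among the differences of $E$, and then read permutations with a query.

### 3.1 Drawing Permutations

**Lemma 3.1** If the positive differences of a finite set $F\subseteq\mathsf N$ have at most $m$ scales then $|F|\le2^m$.

**Proof:** We use induction on $m$. The claim is clear if $|F|\le1$, which covers $m=0$. Otherwise let $s$ be the scale of the diameter of $F$. Then $F$ is the union of two sets of diameter less than $2^s$. Neither has a difference of scale $s$, so each has at most $2^{m-1}$ elements. ▮

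**Definition 3.2** Let $\pi$ be a permutation of $\{1,\dots,k\}$. The set $\{a_1<b_1<\dots<a_k<b_k\}$ *draws* $\pi$ if the following hold.

1. $b_i-a_i<b_j-a_j$ whenever $\pi(i)<\pi(j)$.
2. Every $b_i-a_i$ is smaller than every $a_{j+1}-b_j$.

**Lemma 3.3** For every $\pi$ there is a $C$ such that, for $x\ge2$, every $F\subseteq\{0,\dots,x\}$ with $|F|\ge C\log x$ has a subset that draws $\pi$.

**Proof:** Define a permutation $\pi'$ of $\{1,\dots,2k-1\}$ by $\pi'(2i-1)=\pi(i)$ and $\pi'(2i)=k+i$. Let $t>c_{\pi'}$ be a positive integer and let $C=2^{t+1}$.

Let $n=\lfloor\log x\rfloor+1$. Since $|F|\ge2^tn$, we can take $n$ successive groups of $2^t$ elements of $F$. Form the matrix whose rows are these groups and whose columns are the scales $0,\dots,n-1$. An entry is one if the group has a difference of that scale. By Lemma 3.1 each row has at least $t$ ones.

Proposition 2.5 gives $2k-1$ pairs, lying in different groups, whose lengths from left to right are ordered as $\pi'$. Keep the odd-numbered pairs. Their lengths are ordered as $\pi$. Between two successive ones lies a discarded pair, which is longer than every pair we kept. ▮

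### 3.2 Reading Permutations

The next fact is well known. We include the encoding.

**Lemma 3.4** $K$ reduces to the set of first order sentences true of some finite set with two linear orders.

**Proof:** By Trakhtenbrot's theorem, $K$ reduces to the set of sentences true of some finite graph (see [8]). Represent a graph with vertices $1,\dots,n$ and edges $1,\dots,m$ by the following points in the plane:

- the point $o=(0,0)$;
- a point $(i,-i)$ for each vertex $i$;
- a point $(-j,j)$ for each edge $j$;
- one point in $(i,i+1)\times(j,j+1)$ whenever vertex $i$ lies on edge $j$.

Choose the last kind so that no two points share a coordinate, and order the points by each coordinate. The quadrants around $o$ separate the kinds of points. A vertex point $p$ and an edge point $q$ are incident iff there is a point $z$ in the positive quadrant such that $p$ is the last vertex point left of $z$ and $q$ is the last edge point below $z$.

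A sentence about graphs can therefore be translated to "for some $o$ these definitions describe a graph that satisfies the sentence." ▮

**Theorem 3.5** If $\#E(x)\neq O(\log x)$ then $K$ reduces to $SAT(E)$ and to $UNC(E)$. In particular $[+,<]$ is not $E$-$CD$.

**Proof:** Given $X$ and numbers $u,v,g$, let $D$ be the set of $a\in X\cap[u,v]$ that have a successor $a'$ in $X\cap[u,v]$ with $a'-a\le g$. For $a,b\in D$ let $a\prec b$ mean $a'-a<b'-b$. For a sentence $\sigma$ about two linear orders let $\sigma^*(X)$ be the query
$$(\exists u,v,g)[D\ne\emptyset,\ \prec\text{ is a linear order on }D,\text{ and }(D,<,\prec)\models\sigma].$$

If $\sigma^*$ is true of any set at all then $\sigma$ has a finite model.

Conversely, a finite model of $\sigma$ is given by a permutation $\pi$. By Lemma 3.3 some $F\subseteq E$ draws $\pi$. Let $u=\min F$, $v=\max F$, and $g=\max_i(b_i-a_i)$. These numbers witness $\sigma^*(A)$ for every $A$ with $A\cap[u,v]=F$. Uncountably many such $A$ are subsets of $E$. ▮

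### 3.3 The Bound $\log x$ is Sharp

**Theorem 3.6** For every $m\ge1$ there is a computable $E$ with $\#E(x)\ge m\log x-O(1)$ such that $SAT(E)$ and $UNC(E)$ are decidable.

**Proof:** Let $E=\{(2k-1)2^i:1\le k\le m,\ i\in\mathsf N\}$. This set has the required density. Its subsets $A$ correspond bijectively to tuples $(A_1,\dots,A_m)$, where $A_k=\{i:(2k-1)2^i\in A\}$. We have
$$y\in A\iff\bigvee_{k=1}^m(\exists z)[y=(2k-1)z\wedge z\in2^{A_k}].$$
By Proposition 2.4, the tuples satisfying a given query form an effectively $\omega$-regular set, and both questions about that set are decidable. ▮

**Note 3.7** Thinness does not imply decidability. A union of far apart finite sets, one drawing each permutation, can be as thin as desired, and the proof of Theorem 3.5 applies to it.

## 4 $\#E(x)=\Omega(\sqrt x)\Rightarrow UNC(E)$ is $\Sigma^1_1$-hard

To code an infinite computation we must pass information from each part of $E$ to the next. We do so with differences of equal scale. A set of $\sqrt x$ numbers below $x$ uses about half of the available scales or more. Hence $\sqrt x$ is the density at which neighboring parts of $E$ begin to be forced to share scales.

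### 4.1 Probes

A query must be able to recognize the differences that carry information. We mark one end of each by a close pair of elements.

**Definition 4.1** For $a\in E$ let $a^+$ be the next element of $E$, and let $w(a)=a^+-a$.

1. A *block* is a finite set of at least two consecutive elements of $E$.
2. An element $a$ of a block $B$ is *sheltered* if $w(a)\le a-\min B$ and $w(a)\le\max B-a^+$.
3. A *probe* in $B$ is a pair $(a,b)$ of elements of $B$ such that $a$ is sheltered and $|a-b|>2w(a)$. Its scale is the scale of $|a-b|$.
4. $Sc(B)$ is the set of scales of probes in $B$.

Note that $B\subseteq B'$ implies $Sc(B)\subseteq Sc(B')$.

**Lemma 4.2** Every block $B$ satisfies $|B|\le9\cdot2^{|Sc(B)|}+2\log(\max B)$.

**Proof:** First we count the unsheltered elements. Consider those $a<\max B$ with $w(a)>a-\min B$. The numbers $a^+-\min B$ more than double from each such $a$ to the next, so there are at most $\log(\max B)+1$ of them. The same bound holds for those $a<\max B$ with $w(a)>\max B-a^+$, by considering the numbers $\max B-a$. Including $\max B$, at most $2\log(\max B)+3$ elements are unsheltered.

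Now let $G$ be a set of sheltered elements such that the probes with both members in $G$ have at most $m$ scales. We show by induction on $m$ that $|G|\le9\cdot2^m-4$. The lemma follows.

*Case 1:* $G$ contains no probe. We may assume $G\neq\emptyset$. Choose $a\in G$ with $w(a)$ least. The members of $G$ are within $2w(a)$ of $a$, and are at least $w(a)$ apart. Hence $|G|\le5$.

*Case 2:* $G$ contains a probe. Let $s$ be the largest scale of such a probe. Call $a\in G$ *light* if $w(a)<2^s$, and *heavy* otherwise. The first member of a probe of scale $s$ is light, so light elements exist. By the choice of $s$, every member of $G$ is at distance less than $2^{s+1}$ from every light element.

The heavy elements thus lie in an open interval of length $2^{s+2}$. They are at least $2^s$ apart, so there are at most four. The light elements split into two sets of diameter less than $2^s$, and neither set contains a probe of scale $s$. Hence
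$$|G|\le4+2(9\cdot2^{m-1}-4)=9\cdot2^m-4.$$
▮

### 4.2 Chains

**Definition 4.3** A *chain* in $E$ is a sequence of blocks $B_0,B_1,\dots$ with $\max B_i<\min B_{i+1}$ such that, for every fixed $d\ge0$,
$$\lim_{i\to\infty}|Sc(B_i)\cap Sc(B_{i+d})|=\infty.$$

**Lemma 4.4** If $c>0$ and $\#E(x)\ge c\sqrt x$ for all large $x$ then $E$ has a chain.

**Proof:** Call a scale *persistent* if it belongs to $Sc(B)$ for blocks $B$ with arbitrarily large minimum. There are two cases.

*Case 1:* Infinitely many scales are persistent. Choose $B_i$ beyond $B_{i-1}$ and so long that $Sc(B_i)$ contains the first $i$ persistent scales.

*Case 2:* Finitely many scales are persistent. Let $\rho_j$ be the number of $s<j$ that belong to no $Sc(B)$ with $\min B\ge e_{2^j}$. Then $\rho_j\le j$, the sequence is nondecreasing, and $\rho_j\to\infty$.

For $j\ge1$ let *row $j$* be $\{e_n:2^j\le n<2^{j+1}\}$. Cut it into $2^{\lfloor\rho_{j-1}/4\rfloor}$ blocks of equal size. We show that these blocks, listed from left to right, form a chain.

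For large $n$ we have $e_n\le(n+1)^2/c^2$. So there is a constant $C\in\mathsf N$ such that the elements of rows $j$ and $j+1$ are less than $2^{2j+C}$. The sets $Sc(B)$, for blocks $B$ in these two rows, therefore lie in one set of size
$$2j+C-\rho_j.$$

Each of these blocks has at least $2^{j-\rho_j/4}\ge2^{3j/4}$ elements, whereas $\log(\max B)=O(j)$. By Lemma 4.2, for large $j$,
$$|Sc(B)|\ge\log(|B|/18)\ge j-\rho_j/4-5.$$

Hence the number of scales shared by any two of these blocks is at least
$$2(j-\rho_j/4-5)-(2j+C-\rho_j)=\rho_j/2-C-10,$$
which tends to infinity. The number of blocks in a row also tends to infinity. So for fixed $d$ and large $i$, the blocks $B_i$ and $B_{i+d}$ lie in the same row or in adjacent rows. ▮

### 4.3 Coding a Run

**Lemma 4.5** If $E$ has a chain then $SAT(E)$ and $UNC(E)$ are $\Sigma^1_1$-hard.

**Proof:** Given a counter machine $M$ we compute a query $\psi_M$, which does not depend on $E$, such that the following hold.

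- If $\psi_M$ is true of some set then $M$ has a recurring run.
- If $M$ has a recurring run then $\psi_M\in UNC(E)$.

By Proposition 2.7 this suffices.

*The alphabet.* Let $\Gamma$ consist of the transitions of $M$ and the letters $wait$, $down_1$, $up_1$, $down_2$, $up_2$. The *$r$-openers* are $up_r$ and the $inc_r$ transitions. The *$r$-closers* are $down_r$ and the $dec_r$ transitions. Let $H=2|\Gamma|+2$, and fix a bijection
$$code:\Gamma\times\{\text{left},\text{right}\}\to\{2,\dots,H-1\}.$$

*Reading a word from $X$.* Let $X$ be infinite. A *twin* is a pair of consecutive elements of $X$ whose gap is strictly shorter than each adjacent gap of $X$. A *single* is an element of $X$ in no twin.

Call $X$ *well formed* if it has infinitely many singles $x_0<x_1<\cdots$ and, for each $p$, the number of twins between $x_{p-1}$ and $x_p$ (before $x_0$, if $p=0$) is in $\{2,\dots,H-1\}$. Write this number as $code(\gamma_p,side_p)$. Let $\ell_p$ be the distance from $x_p$ to the smaller element of the nearest twin on side $side_p$ of $x_p$.

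If $\gamma_p$ is an opener then the *partner* of $p$ is the least $q>p$ with $\ell_p/2<\ell_q<2\ell_p$, if there is one. When position $p$ is represented by $x_p$, all of these notions are first order definable from $+$, $<$, and $X$.

*The query.* $\psi_M(X)$ says the following.

1. $X$ is infinite and well formed.
2. The word $\gamma_0\gamma_1\cdots$ is a concatenation of transitions, letters $wait$, and two-letter words $down_r\,up_r$.
3. Its transitions, in order, form a path from $q_0$ that visits $q_0$ infinitely often.
4. For $r=1,2$, the partner map is a bijection from the positions of $r$-openers onto the positions of $r$-closers.
5. No $zero_r$ transition lies between an $r$-opener and its partner.

Assume $\psi_M(A)$, and let $\gamma_p$ be a transition. By clause 2, the number of $inc_r$ minus the number of $dec_r$ in $\gamma_0\cdots\gamma_p$ equals the number of $r$-openers minus the number of $r$-closers. By clause 4 this is the number of $r$-openers at or before $p$ whose partner is after $p$. So it is nonnegative, and by clause 5 it is 0 if $\gamma_p$ is a $zero_r$ transition. Hence the transitions form a recurring run.

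Now assume that $M$ has a recurring run. Let $B_0,B_1,\dots$ be a chain. After dropping finitely many blocks, every $B_i$ contains a probe. Let $P_p=B_{Hp+H-1}$. For each $t\ge1$ choose $p_t$ such that
$$|Sc(P_p)\cap Sc(P_q)|>3t\quad\text{whenever } p_t\le p\le q\le p+4t+5.\qquad(*)$$
The numbers $p_t$ may grow very fast, so we slow the run down. The construction need not be effective.

CONSTRUCTION

1. *The word.* We write a word in stages $t=0,1,2,\dots$. Each $r$-opener opens an *$r$-link*, and each $r$-closer closes one.

   A *round* begins with $wait$. Then, for each link open at the start of the round, it has a word $down_r\,up_r$ that closes this link and opens a new one of the same kind.

   Stage 0 consists of rounds only. Stage $t\ge1$ consists of the $t$th transition of the run, followed by rounds. A $dec_r$ transition closes any one open $r$-link. Every stage has at least one round, and stage $t$ has enough rounds that stage $t+1$ begins at a position $\ge p_{t+1}$.

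   After each transition or round, the number of open $r$-links is the value of counter $r$. In stage $t$ at most $t$ links are open at once, and a round has length at most $2t+1$. Every link is closed by the end of the next round to begin. Hence a link opened at $p$ in stage $t$ is closed at some $q\le p+4t+5$.

2. *The scales.* An *item* is either an interval $[p,q]$ whose ends open and close one link, or an interval $[p,p]$ whose letter is neither an opener nor a closer. Every position is an end of exactly one item.

   Go through the items in order of their left ends. Give $[p,q]$ a scale in $Sc(P_p)\cap Sc(P_q)$ that differs by at least 2 from the scale of every earlier item meeting $[p,q]$.

   If $p$ is in stage $t\geq1$ then there are at most $t$ such earlier items, since each is a link open at $p$. They exclude at most $3t$ scales, so $(*)$ leaves a choice. In stage 0 we have $p=q$ and nothing is excluded.

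3. *The set.* For each $p$ choose a probe $(a_p,b_p)$ in $P_p$ whose scale is that of the item with an end at $p$. Put $a_p$, $a_p^+$, and $b_p$ into $A$. Let $side_p$ be left if $a_p<b_p$, and right otherwise.

   So far at most two pairs $\{a,a^+\}$ lie between $b_{p-1}$ and $b_p$ (before $b_0$, if $p=0$). Raise their number to $code(\gamma_p,side_p)$, where $\gamma_p$ is the letter written at position $p$. To do so, add one pair $\{a,a^+\}$, with $a$ sheltered, from each of as many of $B_{Hp},\dots,B_{Hp+H-2}$ as are needed.

END OF CONSTRUCTION

Clearly $A\subseteq E$. Let $\{a,a^+\}$ be one of the chosen pairs, from a block $B$. Another element of $A$ is either the second member of the probe in $B$, or lies outside $B$. In both cases it is farther than $w(a)$ from the pair, by Definition 4.1. So every chosen pair is a twin.

No two of the $b_p$ are consecutive in $A$. Every other gap of $A$ is therefore adjacent to a chosen pair, and so is not a twin. Hence the singles are exactly the $b_p$, the set $A$ is well formed, its word is the word of step 1, and $\ell_p=|a_p-b_p|$.

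Let $[p,q]$ be a link. Then $\ell_p$ and $\ell_q$ have the same scale. Each position strictly between them is an end of another item that meets $[p,q]$, so its scale differs from theirs by at least 2. Hence $q$ is the partner of $p$. All five clauses now hold by step 1.

At every stage there are infinitely many choices for the number of rounds. Different sequences of choices give different words, and hence different sets $A$. So $\psi_M\in UNC(E)$. ▮

**Theorem 4.6** If $c>0$ and $\#E(x)\ge c\sqrt x$ for all large $x$ then $SAT(E)$ and $UNC(E)$ are $\Sigma^1_1$-hard. If $E$ is also computable then they are $\Sigma^1_1$-complete.

**Proof:** Hardness follows from Lemmas 4.4 and 4.5.

Let $E$ be any computable set. Truth of $\psi(A)$ is $\Delta^1_1$ in $(\psi,A)$, so $SAT(E)$ is $\Sigma^1_1$. An arithmetical class is uncountable iff it has a member that is not hyperarithmetical, and being hyperarithmetical is $\Pi^1_1$ (see [20]). So $UNC(E)$ is $\Sigma^1_1$. ▮

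## 5 The Bound $\sqrt x$ is Sharp

We build a set from finite pieces that a query can only examine separately. We first confine all quantifiers to the unknown set.

**Definition 5.1** A formula is *restricted* if it is built from inequalities $c_0+c_1y_1+\dots+c_ky_k\ge0$ with integer coefficients and congruences $y\equiv r\pmod m$, using connectives and the quantifier $(\exists y\in X)$.

**Lemma 5.2** From a query one can compute a restricted sentence that is equivalent to it for every $X\subseteq\mathsf N$.

**Proof:** We use induction on formulas, allowing free number variables. The atom $t\in X$ becomes $(\exists y\in X)[y=t]$. It remains to remove the quantifier from $(\exists x)\chi$, where $\chi$ is restricted.

Let $m\ge1$ be a common multiple of the moduli in $\chi$, and let $x$ be the least witness. If $x\ge m$ then $x-m$ is not a witness. So some inequality $cx+\tau\ge0$ of $\chi$ has different truth values at $x$ and $x-m$, for some values in $X$ of its bound variables. For these values $c\ne0$ and $|cx+\tau|\le|c|m$.

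Including the cases $x<m$, we obtain a computable finite list of equations $cx=\tau$, with $c>0$, such that the least witness satisfies one of them. Here $\tau$ is an integer affine expression in the other free variables and in variables $\vec y$ with values in $X$. Rename $\vec y$ to be new variables. Then $(\exists x)\chi$ is equivalent to the disjunction, over the list, of
$$(\exists\vec y\in X)[\tau\ge0\ \wedge\ \tau\equiv0\ (\mathrm{mod}\ c)\ \wedge\ \chi(\tau/c)].$$
Clear denominators, and write each congruence as a Boolean combination of congruences on single variables. The result is restricted. ▮

**Theorem 5.3** Let $h:\mathsf N\to\mathsf N-\{0\}$ be computable, nondecreasing, and unbounded. There is a computable $E$ with $\#E(x)\ge\sqrt x/h(x)$ for all large $x$ such that $SAT(E)$ and $UNC(E)$ have the Turing degree of $K$.

**Proof:** Let $M_1=1$. Given $M_j$, let $L_j$ be the least number greater than $M_j$ with $h(L_j)\ge(j+2)M_j$. Put
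$$E_j=\{M_j,2M_j,\dots,L_jM_j\},\qquad M_{j+1}=(j+1)L_jM_j,\qquad E=\bigcup_{j\ge1}E_j.$$
The $L_j$ increase, $j!$ divides $M_j$, and $\max E_{j-1}=M_j/j$.

Let $j\ge2$ and $M_j\le x<M_{j+1}$. Counting in $E_{j-1}$ and in $E_j$ gives
$$\#E(x)\ge L_{j-1}=\frac{M_j}{jM_{j-1}},\qquad \#E(x)\ge\min(L_j,\lfloor x/M_j\rfloor)\ge\frac{x}{(j+1)M_j}.$$
Since $h(x)\ge h(L_{j-1})\ge(j+1)M_{j-1}$, multiplying these gives $\#E(x)^2\ge x/h(x)^2$.

Also $\#E(x)\ge\sqrt x$ at $x=L_jM_j$. So $K$ reduces to both problems by Theorem 3.5. We now decide them with oracle $K$.

Let $\psi$ be given, in restricted form. Choose $j_0\ge2$ larger than every modulus in $\psi$ and larger than $|c_0|+\dots+|c_k|$ for every inequality in $\psi$. The elements of $E_j$ with $j\ge j_0$ are divisible by all of the moduli.

Consider an inequality of $\psi$ with arguments $y_i\in E$, and let $T_j=\sum_{i:\,y_i\in E_j}c_iy_i$. Suppose that $T_j\neq0$ for some $j\ge j_0$, and take the largest such $j$. Then $|T_j|\ge M_j$. The constant and the terms from earlier pieces contribute at most $(|c_0|+\dots+|c_k|)M_j/j<M_j$ in absolute value. So the sign of $T_j$ decides the inequality. If there is no such $j$ then the arguments from $E_1\cup\dots\cup E_{j_0-1}$ decide it.

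For $A\subseteq E$, call $A\cap(E_1\cup\dots\cup E_{j_0-1})$ the *head* of $A$. There are finitely many heads, so we may treat each separately. For $j\ge j_0$ let
$$F_j=\{z:zM_j\in A\cap E_j\}\subseteq\{1,\dots,L_j\}.$$
Regard a finite set of positive integers as a structure whose relations give the signs of the partial sums $\sum_{i\in I}c_iz_i$, $\emptyset\ne I\subseteq\{1,\dots,k\}$, of the inequalities of $\psi$. This structure does not depend on $j$.

Split each quantifier of $\psi$ into a finite disjunction over the head and a quantifier over the rest of $A$. By the analysis of the inequalities above, this effectively turns $\psi(A)$ into a first order sentence $\sigma$ about the sum of $F_{j_0},F_{j_0+1},\dots$.

ALGORITHM

1. Apply Proposition 2.9 to $\sigma$, obtaining $\alpha_1,\dots,\alpha_r$ and $\beta$. The *type* of a finite set is the vector of truth values of the $\alpha_i$ in it.
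2. For a type $\theta$ let $\mu_j(\theta)$ be the minimum of 2 and the number of subsets of $\{1,\dots,L_j\}$ of type $\theta$. This is computable and nondecreasing in $j$. Use $K$ to find $j_1\ge j_0$ such that $\mu_j=\mu_{j_1}$ for all $j\ge j_1$.
3. Build a Büchi automaton for the words $(\theta_j,i_j)_{j\ge j_0}$ such that $1\le i_j\le\mu_j(\theta_j)$ for all $j$ and the sequence $(\theta_j)$ satisfies $\beta$.
4. Test whether it accepts some word, and whether it accepts uncountably many.

END OF ALGORITHM

Fix a sequence $(\theta_j)$ that satisfies $\beta$. Compare the sets $A$ having the given head and these types with the accepted words having these types. If some $\mu_j(\theta_j)=0$ then there are none of either. Otherwise there are uncountably many of both if $\mu_j(\theta_j)=2$ infinitely often, and a finite positive number of both if not. So step 4 gives the right answers. ▮

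## 6 Corollaries

**Corollary 6.1** Let $0\le g(x)\le x$. Consider the computable sets $E$ with $\#E(x)\ge g(x)$ for all large $x$. Among them, the least Turing degree of $UNC(E)$, and of $SAT(E)$, is as follows.

1. It is $\mathbf 0$ if $g(x)=O(\log x)$.
2. It is $\mathbf 0'$ if $g(x)\ne O(\log x)$ and $g(x)\le\sqrt x/h(x)$ for all large $x$, for some $h$ as in Theorem 5.3.
3. It is the degree of a $\Sigma^1_1$-complete set if $g(x)\geq c\sqrt x$ for some $c>0$ and all large $x$.

**Proof:** Combine Theorems 3.5, 3.6, 4.6, and 5.3. ▮

For example, $[+,<]$ is not $E$-$CD$ when $E$ is the set of sums of two powers of 2. When $E$ is the set of primes, both problems are $\Sigma^1_1$-complete.

**Corollary 6.2** If $L$ contains $+$ and $<$, and $L\le_{\mathsf N}[S,<]^2$ or $L\le_{wb}[S,<]^2$ with parameter $E$ in the sense of [10], then $\#E(x)=O(\log x)$.

**Proof:** Such a reduction makes $UNC(E)$ decidable, by Theorems 4.4 and 4.8 of [10] and the algorithm in Theorem 5.27 there. Apply Theorem 3.5. ▮

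A set that grows regularly can have a chain far below $\sqrt x$.

**Corollary 6.3** If $w(e_{n+1})/w(e_n)\to1$ then $SAT(E)$ and $UNC(E)$ are $\Sigma^1_1$-hard. This applies to $\mathrm{POLY}_b=\{n^b:n\in\mathsf N\}$ for every $b\ge1$.

**Proof:** Choose $n_6<n_7<\cdots$ so that $k$ divides $n_{k+1}-n_k$ and, from index $n_k$ on, any $k^2$ consecutive gaps are within a factor 2 of each other. Cut $\{e_n:n_k\le n<n_{k+1}\}$ into blocks of size $k$.

Fix $d$, and take $d+1$ successive blocks, the first of size $k$. For large $k$ they contain at most $k^2$ elements, so all of their gaps lie in some interval $[w,2w]$. The third element of each block is sheltered. It is the first member of a probe of every scale $s$ with $4w<2^s\le(k-3)w$. The number of such $s$ tends to infinity with $k$, so the blocks form a chain. Apply Lemma 4.5. ▮

We finish with inference. A query inference machine *infers* a computable set $A$ if, when its queries are answered about $A$, its conjectures converge to one program for $A$.

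**Definition 6.4** Let $E$ be computable. A class of subsets of $E$ is *effectively comeager* if it is the intersection of a uniformly computably enumerable sequence of dense open subsets of $\mathcal P(E)$. A machine *infers almost all subsets of $E$* if it infers every computable member of some such class.

**Corollary 6.5** Consider machines that make queries to $[+,<]$.

1. There is one machine that infers almost all subsets of every computable $E$ with $\#E(x)\neq O(\log x)$.
2. No machine infers almost all subsets of $\mathrm{POW}_2$.

**Proof:**

1) Call $A$ *rich* if every permutation is drawn by some $A\cap[u,v]$. Lemma 3.3 applies to every tail of $E$, so the rich subsets of $E$ form an effectively comeager class. If $A$ is rich then $\sigma^*(A)$ holds iff $\sigma$ has a finite model, where $\sigma^*$ is as in Theorem 3.5. So the machine can use its queries to decide $K$. At step $n$ it conjectures the least program that halts and agrees with $A$ on $0,\dots,n$.

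2) Identify $2^A$ with $A$. By Proposition 2.4 each query becomes a deterministic Muller automaton. Suppose that every finite binary word occurs in the characteristic sequence of $A$. Then every word occurs infinitely often, so the run enters a terminal strongly connected component and visits all of its states infinitely often. The answer to the query is known as soon as this component is entered. On such sets, therefore, all answers can be computed from the values of $A$.

These sets form an effectively comeager class. Intersect it with the class on which the machine is supposed to succeed. By meeting the $n$th dense open set at level $n$, we build a computable perfect tree all of whose paths lie in the intersection. It gives a computable injection from $\mathcal P(\mathsf N)$ into the intersection, with a computable inverse on its range. Simulate the machine on the image of a set and translate its conjectures back. This infers every computable set without queries, which is impossible [13]. ▮

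## 7 Open Questions

Which sets with $\#E(x)=O(\log x)$ make $[+,<]$ $E$-$CD$? By Note 3.7 the answer cannot depend on density alone.

Our reductions use a fixed number of quantifier alternations, which we have not tried to minimize. For $E=\mathsf N$ universal queries already give undecidability [7, 15]. How many alternations are needed at each of the two thresholds?
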